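# The NPMLE with Mixed Case Interval Censored Data Is Hellinger Minimax, up to a Universal Constant, for Every Inspection Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to universal constants, the minimax risk in squared Hellinger distance for univariate mixed case interval censored data. The result holds for every sample size and every distribution of the inspection times, assuming only that these are independent of the failure time and that their number is finite and positive. The minimax risk over all failure time distributions is given by an explicit functional of the inspection scheme. The nonparametric maximum likelihood estimator (NPMLE) attains it up to a universal factor, without knowledge of the scheme. No separation, density or moment condition is needed. We also bound the risk at each fixed failure time distribution. The Hellinger rates $n^{-1/3}$ and $n^{-1/3}\log^{1/6}n$ of Song (2004) are special cases, and for some schemes satisfying Song's conditions no estimator can avoid the logarithm in the worst case.

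*Key words and phrases:* Adaptive partition, empirical processes, Hellinger distance, interval censoring, maximum likelihood, minimax risk.

## 1. Introduction and Formulation of the Problem

When subjects are examined only from time to time, a failure is known only to have occurred between two consecutive examinations. The accuracy with which its distribution can be estimated then depends on how the examinations are arranged. This paper determines that dependence for the Hellinger loss.

Let the failure time $Y$ have distribution $F_0\in\mathcal F$, where $\mathcal F$ is the set of all distributions on $\mathbb R$. A distribution and its distribution function share one symbol. Let $T_1<\dots<T_K$ be real inspection times, with $1\le K<\infty$ and $(K,T_1,\dots,T_K)$ independent of $Y$. We call the law of this vector the *inspection scheme*. Put $T_0=-\infty$ and $T_{K+1}=\infty$. The sets $(T_{j-1},T_j]\cap\mathbb R$ partition the line, and $I_y$ denotes the one that contains $y$.

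We observe $n$ independent copies of $(K,T_1,\dots,T_K,I_Y)$, and write $I_i=(L_i,R_i]$, $i=1,\dots,n$, for the observed intervals. This is the mixed case model of Schick and Yu (2000). Its version on $(0,\infty)$ is equivalent to it by taking logarithms. The NPMLE $\hat F_n$ (Turnbull (1976), Groeneboom and Wellner (1992)) is any measurable maximizer of $\sum_i\log F(I_i)$ over $\mathcal F$. We write $h(F,F')$ for the Hellinger distance between the laws of one observation under $F$ and $F'$.

Van der Vaart and Wellner (2000) proved Hellinger consistency. For $K=1$, van de Geer (1993) obtained the rate $n^{-1/3}$. For $K=2$, the rate $n^{-1/3}\log^{1/6}n$ holds under density conditions; see van de Geer (1996) and Geskus and Groeneboom (1999). The closest earlier work is Song (2004), who assumed $EK<\infty$ and proved two bounds.

- If the inspection times are separated and the $F_0$-masses of the inspection intervals are bounded away from zero, then $h(\hat F_n,F_0)=O_P(n^{-1/3})$ (Theorem 3.2 there).
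- If consecutive inspection times have uniformly bounded joint densities and $F_0$ has a density bounded above and below, then $h(\hat F_n,F_0)=O_P(n^{-1/3}\log^{1/6}n)$ (Theorem 3.3 there).

Minimax results for the distribution function itself, under regular schemes, are given by Birgé (1999), Song (2004) and Groeneboom and Ketelaars (2011). Groeneboom (2025) has a recent account of the pointwise theory, which we do not address.

We replace the two bounds above by one two-sided result that needs none of their hypotheses. For an explicit number $\rho_n$, depending only on $n$ and the scheme, we prove
$$
\inf_{\tilde F}\sup_{F\in\mathcal F}E_Fh^2(\tilde F,F)\ \asymp\ \sup_{F\in\mathcal F}E_Fh^2(\hat F_n,F)\ \asymp\ \rho_n ,
$$
with universal constants. The scheme may be discrete or singular, may change with $n$, and may have $EK=\infty$. In particular, the result covers schemes with $\rho_n\gg n^{-1/2}$. In that range, minimum contrast estimators can have suboptimal rates in other models (Birgé and Massart (1993)).

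Section 2 defines $\rho_n$ and records the property of the NPMLE that we use. Section 3 states the main results, and Section 4 evaluates them for particular schemes. The proofs are in Section 5.

## 2. Characterization of the Scheme and of the NPMLE

Define a measure $\mu$ on intervals $I=(L,R]$ by
$$
\int\varphi\,d\mu=E\sum_{j=1}^{K+1}\varphi\big((T_{j-1},T_j]\big).
$$
Its restriction to $\{I:y\in I\}$ is the law of $I_y$. Hence $\mu$ is $\sigma$-finite and $\int F(I)\,d\mu(I)=1$ for every $F\in\mathcal F$. Moreover,
$$
h^2(F,F')=\frac12\int\Big(\sqrt{F(I)}-\sqrt{F'(I)}\Big)^2d\mu(I).
$$

Let $S=\{y_1<\dots<y_m\}$ with $m\ge2$, and let $N_S(I)$ be the number of points of $S$ in $I$. An interval *separates* two points if it contains exactly one of them. With the convention $0/0=0$, put
$$
w_j(S)=\int\frac{1\{I\text{ separates }y_j\text{ and }y_{j+1}\}}{N_S(I)}\,d\mu(I),
$$
$$
\rho_n=\sup_{S}\ \sum_{j=1}^{|S|-1}\min\Big\{\frac1n,\ \frac{w_j(S)}{|S|}\Big\}. \tag{2.1}
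$$
Equivalently, $w_j(S)$ is the expectation of $1/N_S(I_{y_j})+1/N_S(I_{y_{j+1}})$ times the indicator that an inspection falls in $[y_j,y_{j+1})$.

Since $w_j\le2$, we have $\rho_n\le2$. If $m=2$, $y_1\to-\infty$ and $y_2\to\infty$, then $w_1\to2$. Therefore
$$
n\rho_n\ge1. \tag{2.2}
$$

Fix $F_0$. Write $\Delta(I)=F_0(I)$, and let $dP=\Delta\,d\mu$ be the law of the observed interval. Note that $\Delta>0$ $P$-almost surely. Define
$$
\psi_F(I)=\frac{F(I)-\Delta(I)}{F(I)+\Delta(I)},\qquad
\Lambda(F)=\sum_{i=1}^n\psi_F(I_i),\qquad
d(F)=\frac12\int\frac{(F(I)-\Delta(I))^2}{F(I)+\Delta(I)}\,d\mu(I).
$$
The following reduction is standard for convex models; see van de Geer (1993) and van der Vaart and Wellner (2000). Song (2004) works with the same functions $\psi_F$.

**Lemma 2.1.** *The functional $d$ is convex, $\Lambda$ is concave, and*
$$
h^2(F,F_0)\le d(F)\le2h^2(F,F_0),\qquad P\psi_F=-d(F),\qquad P\psi_F^2\le2d(F).
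$$
*If $nd(\hat F_n)\ge r>0$, then some $F^*\in\mathcal F$ satisfies $nd(F^*)=r$ and $\Lambda(F^*)\ge0$.*

## 3. Risk of the NPMLE: Results

In this section the scheme and $n\ge1$ are arbitrary. The letters $c$ and $C$ denote positive universal constants, whose values may change. Estimators may use all the data and may depend on the scheme.

### 3.1. A minimax lower bound

The lower bound uses the method of Assouad (1983). Because an interval has only two endpoints, it is affected by at most two of the perturbations below.

**Lemma 3.1.** *Let $F_*\in\mathcal F$ and let $B_1,\dots,B_p$ be disjoint intervals. Let $g_j$ be Borel functions with $|g_j|\le1_{B_j}$ and $\int g_j\,dF_*=0$, and put*
$$
e_j=\int\frac{\big(\int_Ig_j\,dF_*\big)^2}{F_*(I)}\,d\mu(I).
$$
*For every estimator $\tilde F$ there is an $F$ with $3/4\le dF/dF_*\le5/4$ and*
$$
E_Fh^2(\tilde F,F)\ge\frac1{640}\sum_{j=1}^p\min\{1/n,e_j\}.
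$$

### 3.2. Partitions adapted to the scheme

In place of a bracketing integral we use recursive partitions, an idea that goes back to Birman and Solomjak (1967). Our splitting rule is determined by $P$ and $n$. For $x>0$ define a finite measure on $\mathbb R$ by
$$
\nu_x(B)=n\int\min\{1,x^2/\Delta^2\}\,\{1_B(L)+1_B(R)\}\,dP.
$$
For each $B$, the map $x\mapsto\nu_x(B)$ is continuous and nondecreasing, and tends to $0$ as $x\downarrow0$. Also, $\nu_{\lambda x}\le\lambda^2\nu_x$ for $\lambda\ge1$.

We build a deterministic binary tree with root $\mathbb R$. Each node is an interval $v=(a,b]\cap\mathbb R$, with interior $v^\circ$, and carries a number $x_v$.

- If $\nu_1(v^\circ)\le1$, then $v$ is terminal and $x_v=2$.
- Otherwise choose $x_v\in(0,1)$ with $\nu_{x_v}(v^\circ)=1$. Let $t_v\in v^\circ$ be a median of $\nu_{x_v}$ restricted to $v^\circ$. The children of $v$ are $(a,t_v]$ and $(t_v,b]\cap\mathbb R$.

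Every node $v$, and every child $v'$ of $v$, then satisfy
$$
\nu_{x_v}(v^\circ)\le1,\qquad \nu_{x_v}((v')^\circ)\le\tfrac12,\qquad x_{v'}\ge\sqrt2\,x_v. \tag{3.1}
$$
The last inequality is clear if $v'$ is terminal. If it is not, then $x_{v'}>x_v$ and $1=\nu_{x_{v'}}((v')^\circ)\le\frac12(x_{v'}/x_v)^2$. In particular, the tree is finite.

For $F\in\mathcal F$ let
$$
\mathcal T(F)=\{v:F(v)+F_0(v)>x_v\}.
$$
This set contains no terminal node, and it contains all ancestors of its members. The *cells* of $F$ are the children of members of $\mathcal T(F)$ that are not themselves members. If $\mathcal T(F)$ is empty, the only cell is $\mathbb R$. The cells partition $\mathbb R$ into $|\mathcal T(F)|+1$ intervals.

The first lemma turns a bound on the number of cells into a rate, with no logarithmic loss. The second bounds the number of cells.

**Lemma 3.2.** *There is a universal $\kappa\in(0,1)$ with the following property. If $r>0$ and $|\mathcal T(F)|+1\le\kappa r$ for all $F$ with $nd(F)\le r$, then*
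$$
\Pr\{nd(\hat F_n)\ge r\}\le e^{-\kappa r}.
$$

**Lemma 3.3.** *For all $F\in\mathcal F$, $x>0$ and $M\ge4$,*
$$
|\mathcal T(F)|\le\frac{20}x+12\,n\,P\min\{1,x^2/\Delta^2\}, \tag{3.2}
$$
$$
|\mathcal T(F)|\le\frac{1536}M\,nd(F)+CM\,n\rho_n. \tag{3.3}
$$

### 3.3. Global rate of convergence in Hellinger distance

Our main result is the following.

**Theorem 3.1.** *There is a universal constant $C$ such that, for every inspection scheme and every $n\ge1$,*
$$
\frac{\rho_n}{1280}\ \le\ \inf_{\tilde F}\sup_{F\in\mathcal F}E_Fh^2(\tilde F,F)\ \le\ \sup_{F\in\mathcal F}E_Fh^2(\hat F_n,F)\ \le\ C\rho_n .
$$
*Moreover, for every $F_0\in\mathcal F$ and $t\ge0$,*
$$
\Pr\big\{h^2(\hat F_n,F_0)\ge C(\rho_n+t/n)\big\}\le e^{-t}.
$$

At a fixed $F_0$ there is a second upper bound. It involves only the $F_0$-mass of the observed interval.

**Theorem 3.2.** *For every inspection scheme, every $F_0\in\mathcal F$ and every $n\ge1$,*
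$$
E_{F_0}h^2(\hat F_n,F_0)\le C\inf_{0<x\le1}\Big[\frac1{nx}+E\min\Big\{1,\frac{x^2}{F_0(I_Y)^2}\Big\}\Big].
$$

In particular,
$$
E_{F_0}h^2(\hat F_n,F_0)\le C\,\big\{E\,F_0(I_Y)^{-2}\big\}^{1/3}\,n^{-2/3}.
$$
Thus the three hypotheses of Song's $n^{-1/3}$ theorem can be replaced by the single weaker hypothesis $E\,F_0(I_Y)^{-2}<\infty$.

## 4. Efficiency of the NPMLE under Particular Schemes

Some consequences of (2.1) are immediate. If all inspections take place on a fixed set of $p$ points, then at most $p$ of the $w_j(S)$ are nonzero, so $\rho_n\le p/n$. For other schemes the following bound is convenient.

**Lemma 4.1.** *For every probability measure $G$ on $\mathbb R$ and every $\lambda>0$,*
$$
\rho_n\le\frac{4\lambda}n+4\sup_{y\in\mathbb R}E\min\big\{1,(\lambda G(I_y))^{-2}\big\}.
$$

Write $|I|$ for the length of $I$, which is infinite for a half-line. Put
$$
\varepsilon_n(\alpha)=
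\begin{cases}
n^{-\alpha/(1+\alpha)},&0<\alpha<2,\\
n^{-2/3}\log^{1/3}n,&\alpha=2,\\
n^{-2/3},&\alpha>2.
\end{cases}
$$

**Corollary 4.1.** *Suppose that all inspection times lie in $[0,1]$. Let $\alpha>0$ and $n\ge2$.*

*(i) Suppose that $\sup_y\Pr(|I_y|\le\ell)\le c_1\ell^\alpha$ for $0<\ell\le1$. Then*
$$
\sup_{F\in\mathcal F}E_Fh^2(\hat F_n,F)\le C'\varepsilon_n(\alpha),
$$
*where $C'$ depends only on $\alpha$ and $c_1$.*

*(ii) Suppose that, for some $0\le s_0<t_0\le1$ and $c_2>0$, we have $d\mu\ge c_2(t-s)^{\alpha-2}\,ds\,dt$ on the intervals $(s,t]$ with $s_0\le s<t\le t_0$. Then every estimator has risk at least $c'\varepsilon_n(\alpha)$ at some distribution on $[0,1]$ with density between $3/4$ and $5/4$. Here $c'>0$ depends only on $\alpha$, $c_2$ and $t_0-s_0$.*

For inspection times in $[0,1]$, Song's separation condition implies the hypothesis of (i) with any $\alpha>2$. Bounded joint densities of consecutive times, together with $EK<\infty$, imply it with $\alpha=2$. Both of Song's rates therefore hold in mean square and uniformly over all $F_0$, including discrete and singular ones.

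As an example, suppose that, given $K$, the inspection times are the order statistics of $K$ independent uniform variables on $[0,1]$. On bounded intervals $\mu$ has density
$$
q(s,t)=E\big[K(K-1)\{1-(t-s)\}^{K-2}\big],\qquad0<s<t<1.
$$

If $\Pr(K\ge2)>0$ and $EK^2<\infty$, both parts of the corollary apply with $\alpha=2$. This includes $K\equiv2$. Hence the factor $\log^{1/6}n$ in Song's rate cannot be reduced in the minimax sense, even over densities bounded above and below.

If instead $\Pr(K=k)\asymp k^{-1-\alpha}$ with $0<\alpha<2$, then $q(s,t)\asymp(t-s)^{\alpha-2}$. The minimax risk and the maximal risk of the NPMLE are then both of order $n^{-\alpha/(1+\alpha)}$. For $\alpha\le1$ these schemes have $EK=\infty$.

## 5. Risk of the NPMLE: Proofs

We twice use the elementary covering argument behind the Hardy–Littlewood maximal inequality. Let $\sigma$ and $\tau$ be finite measures on $\mathbb R$, with $\sigma$ finitely supported, and let $\lambda>0$. Then
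$$
\sigma\{y:\ \sigma(J)<\lambda\tau(J)\text{ for some interval }J\ni y\}\le2\lambda\,\tau(\mathbb R). \tag{5.1}
$$
Indeed, cover the finitely many atoms in question by a minimal family of such intervals. No point lies in three members of a minimal family, so summing over the family gives (5.1).

**Proof of Lemma 2.1.** Convexity and concavity hold for each integrand and each summand. The comparison with $h^2$ follows from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$. The bound on $P\psi_F^2$ follows from $\Delta\le F(I)+\Delta$. To obtain $P\psi_F=-d(F)$, write
$$
\Delta=\tfrac12(F(I)+\Delta)-\tfrac12(F(I)-\Delta)
$$
and use $\int(F(I)-\Delta)\,d\mu=0$.

Put $z_i=F_0(I_i)/\hat F_n(I_i)$. The derivative of the log-likelihood at $\hat F_n$ in the direction of $F_0$ is nonpositive, so $\sum_iz_i\le n$. Hence
$$
\Lambda(\hat F_n)=\sum_i\frac{1-z_i}{1+z_i}\ge\sum_i\frac{1-z_i}2\ge0.
$$
As $\Lambda(F_0)=0$, concavity gives $\Lambda\ge0$ on the segment from $F_0$ to $\hat F_n$. By dominated convergence $d$ is continuous on this segment, so the segment contains a suitable $F^*$. ∎

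**Proof of Lemma 3.1.** Let $\delta_j=\frac14\min\{1,(ne_j)^{-1/2}\}$. For $\omega\in\{-1,1\}^p$ put
$$
dF_\omega=\Big(1+\sum_j\omega_j\delta_jg_j\Big)dF_* .
$$
Let $\gamma_j(I)$ be the integrand in the definition of $e_j$. If $\omega$ and $\omega'$ differ only in coordinate $j$, then
$$
\tfrac45\delta_j^2\gamma_j(I)\le\Big(\sqrt{F_\omega(I)}-\sqrt{F_{\omega'}(I)}\Big)^2\le\tfrac43\delta_j^2\gamma_j(I).
$$
Thus $h^2(F_\omega,F_{\omega'})\le1/(24n)$. The total variation distance between the two laws of the sample is therefore at most $\sqrt{1/12}<1/2$.

Fix $I$, and let
$$
Q_\omega(I)=E_{F_\omega}\Big(\sqrt{\tilde F(I)}-\sqrt{F_\omega(I)}\Big)^2 .
$$
Integrate the inequality $(z-a)^2+(z-b)^2\ge(a-b)^2/2$ against the minimum of the two sample densities. This gives $Q_\omega(I)+Q_{\omega'}(I)\ge\delta_j^2\gamma_j(I)/5$. So the average of $Q_\omega(I)$ over $\omega$ is at least $\max_j\delta_j^2\gamma_j(I)/10$.

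All but at most two of the $B_j$ are contained in $I$ or disjoint from it, and for these $\gamma_j(I)=0$. The average is therefore at least $\sum_j\delta_j^2\gamma_j(I)/20$. Integrating with respect to $\mu/2$ shows that the average risk is at least
$$
\frac1{40}\sum_j\delta_j^2e_j=\frac1{640}\sum_j\min\{1/n,e_j\}.\qquad∎
$$

**Proof of Lemma 3.2.** Put $\eta=1/36$. We take $\kappa\le\eta/4$, to be reduced below. Let $k=\lfloor\kappa r\rfloor$. The hypothesis, applied to $F_0$, gives $k\ge1$.

A binary tree has at most $4^k$ rooted subtrees with fewer than $k$ nodes. Hence at most $4^k$ partitions occur as the set of cells of some $F$ with $nd(F)\le r$. Fix one of them, $\pi$, and define
$$
\mathcal B=\{F\in\mathcal F:\ nd(F)\le r,\ \ F(v)\le x_v\text{ for all }v\in\pi\}.
$$
Let $\theta(F)=(F(v))_{v\in\pi}$ and $\Theta=\theta(\mathcal B)$. Both $\mathcal B$ and $\Theta$ are convex, and $\Theta$ is bounded and has dimension at most $k$.

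Steps 1 and 2 control $\Lambda$ when the cell masses $\theta$ are fixed. Step 3 lets them vary.

*Step 1: decomposition.* Put $x(t)=x_v$ if $t\in v^\circ$ for some $v\in\pi$. Put $x(t)=0$ at the division points and at $\pm\infty$. Call $I=(L,R]$ *short* if $\Delta(I)<\max\{x(L),x(R)\}$, and *long* otherwise. Since $\sum_{v\in\pi}\nu_{x_v}(v^\circ)\le k$,
$$
nP(\text{short})\le k,\qquad n\int_{\text{long}}\frac{x(L)^2+x(R)^2}{\Delta^2}\,dP\le k. \tag{5.2}
$$

Let $\mathcal U$ be the class of functions $u$ with $0\le u(t)\le x(t)$ that are nondecreasing and right-continuous in the interior of each cell. Let $F^\theta(t)$ be the sum of $\theta_v$ over the cells contained in $(-\infty,t]$. Every $F\in\mathcal B$ has the form $F^{\theta(F)}+u$ with $u\in\mathcal U$.

Define $\psi(z)=(z-1)/(z+1)$ for $z\ge0$, and $\psi(z)=-1$ for $z<0$. This function is $2$-Lipschitz and bounded by $1$. Set
$$
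f_{\theta,u}(I)=\psi\Big(\frac{F^\theta(R)-F^\theta(L)+u(R)-u(L)}{\Delta(I)}\Big)\,1\{I\text{ long}\}.
$$
Write $\mathbb Gf=\sum_i\{f(I_i)-Pf\}$, and let $N$ be the number of short intervals in the sample. Put
$$
W(\theta)=\sup_{u\in\mathcal U}|\mathbb G(f_{\theta,u}-f_{\theta,0})|,\qquad
Z(\theta)=k+N+|\mathbb Gf_{\theta,0}|+W(\theta).
$$
By Lemma 2.1 and (5.2),
$$
|\Lambda(F)+nd(F)|\le Z(\theta(F))\qquad\text{for all }F\in\mathcal B. \tag{5.3}
$$

Every member of $\mathcal U$ is a pointwise limit from a fixed countable subclass of step functions, so the suprema are measurable. The Lipschitz property and bounded convergence show that $Z$ is continuous in $\theta$. It is therefore jointly measurable in $\theta$ and the sample.

*Step 2: a tail bound at a fixed $\theta\in\Theta$.* By (5.2), $Ee^N\le e^{2k}$.

Choose $F\in\mathcal B$ with $\theta(F)=\theta$. On long intervals,
$$
|\psi_F-f_{\theta,0}|\le2\max\{x(L),x(R)\}/\Delta .
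$$
Hence $nPf_{\theta,0}^2\le4r+8k\le12r$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
E\exp(\lambda|\mathbb Gf_{\theta,0}|)\le2\exp(12\lambda^2r),\qquad0<\lambda\le1. \tag{5.4}
$$

To bound $W$, let $\xi_i$ be independent random signs, independent of the sample. We use two standard inequalities, valid for convex increasing $\Phi$. The symmetrization inequality (van der Vaart and Wellner (1996), Lemma 2.3.1) states that
$$
E\Phi\Big(\sup_f|\mathbb Gf|\Big)\le E\Phi\Big(2\sup_f\Big|\sum_i\xi_if(I_i)\Big|\Big).
$$
The contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) states that, for $1$-Lipschitz functions $\varphi_i$ vanishing at $0$ and $z$ ranging over a bounded subset of $\mathbb R^n$,
$$
E\Phi\Big(\tfrac12\sup_z\Big|\sum_i\xi_i\varphi_i(z_i)\Big|\Big)\le E\Phi\Big(\sup_z\Big|\sum_i\xi_iz_i\Big|\Big).
$$
Apply the first, then the second conditionally on the sample, and then the Cauchy–Schwarz inequality. We get
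$$
Ee^{W(\theta)/16}\le Ee^{(V_L+V_R)/2}\le\big(Ee^{V_L}\,Ee^{V_R}\big)^{1/2},
$$
where
$$
V_R=\sup_{u\in\mathcal U}\Big|\sum_{i:\,I_i\text{ long}}\frac{\xi_i\,u(R_i)}{\Delta(I_i)}\Big|
$$
and $V_L$ is defined in the same way with $L_i$.

On $v^\circ$ we have $u=\int_0^{x_v}1\{u>s\}\,ds$, and $u$ is monotone there. Therefore $V_R\le\sum_{v\in\pi}V_v$, where
$$
V_v=\max_t\Big|\sum_{i:\,I_i\text{ long},\ R_i\in v^\circ,\ R_i\ge t}\frac{\xi_i\,x_v}{\Delta(I_i)}\Big|.
$$
Given the sample, the $V_v$ involve disjoint sets of signs and so are independent. Each is bounded by a maximum of absolute partial sums of a series $\sum\xi_ib_i$. By Lévy's maximal inequality, the exponential of such a maximum has expectation at most
$$
2E\exp\Big|\sum\xi_ib_i\Big|\le4\exp\Big(\tfrac12\sum b_i^2\Big).
$$
Consequently,
$$
Ee^{V_R}\le4^k\,E\exp\Big(\frac12\sum_{i:\,I_i\text{ long}}\frac{x(R_i)^2}{\Delta(I_i)^2}\Big)\le(4e)^k .
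$$
The last step uses (5.2) and $e^{z/2}\le1+z$ on $[0,1]$. The same bound holds for $V_L$, so $Ee^{W(\theta)/16}\le e^{3k}$.

Since $k\le\eta r/4$, the event $Z(\theta)>\eta r$ requires one of $N$, $|\mathbb Gf_{\theta,0}|$ and $W(\theta)$ to exceed $\eta r/4$. Markov's inequality, with $\lambda=\eta/96$ in (5.4), gives
$$
\Pr\{Z(\theta)>\eta r\}\le4\exp(3k-\eta^2r/768). \tag{5.5}
$$

*Step 3: varying the cell masses.* We compare $\Theta$ with a shrunken copy of itself. Blum and Kalai (1999) use this volume device for universal portfolios, and Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) use a related convexity argument to bound the local Hellinger entropy of finite mixtures.

Let $U$ be the uniform distribution on $\Theta$ within its affine hull, or a point mass if $\Theta$ is a singleton. Let $\mathcal E=\{\theta\in\Theta:Z(\theta)>\eta r\}$. Apply (5.5), Fubini's theorem, Markov's inequality and a union bound over the partitions. We find that $U(\mathcal E)<\eta^k/2$ for all the partitions simultaneously, except on an event of probability at most
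$$
4^k\cdot8\eta^{-k}\exp(3k-\eta^2r/768)\le(32e^3/\eta)^{\kappa r}e^{-\eta^2r/768}.
$$
This is at most $e^{-\kappa r}$ if $\kappa$ is a sufficiently small universal constant.

Suppose that we are outside this event and that $nd(\hat F_n)\ge r$. Take $F^*$ from Lemma 2.1 and let $\pi$ be its partition, so that $F^*\in\mathcal B$. The map
$$
\theta\mapsto(1-\eta)\theta(F^*)+\eta\theta
$$
sends $\Theta$ into itself and multiplies volume by a factor of at least $\eta^k$. Thus $\mathcal E$ and its preimage both have $U$-measure less than $1/2$.

It follows that there is an $F'\in\mathcal B$ such that, with $F''=(1-\eta)F^*+\eta F'$, neither $\theta(F')$ nor $\theta(F'')$ is in $\mathcal E$. By (5.3) and concavity,
$$
-nd(F'')+\eta r\ \ge\ \Lambda(F'')\ \ge\ \eta\Lambda(F')\ \ge\ -\eta(1+\eta)r .
$$
Hence $nh^2(F'',F_0)\le nd(F'')\le3\eta r$. By convexity of $h^2$ and the triangle inequality,
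$$
nh^2(F'',F^*)\le\eta\,nh^2(F',F^*)\le4\eta r .
$$
Therefore
$$
\sqrt{r/2}\le\sqrt n\,h(F^*,F_0)\le(2+\sqrt3)\sqrt{\eta r},
$$
which is false for $\eta=1/36$. ∎

**Proof of Lemma 3.3.** Write $H=F+F_0$ and $\mathcal T=\mathcal T(F)$. We may assume that $\mathcal T$ is nonempty.

*Step 1: levels.* The *level* of a node $v$ is the number $s\in\{2^{l/2}:l\in\mathbb Z\}$ with $s\le x_v<\sqrt2s$. By (3.1), distinct nodes of the same level are not nested, so they are disjoint. A member of $\mathcal T$ of level $s$ has $H(v)>s$, so there are at most $2/s$ of them. Summing over the levels $s>x/\sqrt2$ gives
$$
|\{v\in\mathcal T:x_v>x\}|\le10/x. \tag{5.6}
$$

*Step 2: disjoint regions.* Let $\mathcal V$ consist of the members of $\mathcal T$ that have a child outside $\mathcal T$, and put $p=|\mathcal V|$. There are $|\mathcal T|+1$ cells, so $|\mathcal T|\le2p$.

For each $v\in\mathcal V$ choose one such child $v'$. The intervals $(v')^\circ\cup\{t_v\}$ are pairwise disjoint. Each lies in the corresponding $v^\circ$ and, by (3.1) applied to the other child, has $\nu_{x_v}$-measure at least $1/2$. Approximate each from inside by a compact interval, and then move the right endpoint slightly to the right. This gives $a_v<b_v$ such that the intervals $[a_v,b_v]\subset v^\circ$ are pairwise disjoint and
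$$
\nu_{x_v}(J_v)\ge\tfrac13,\qquad\text{where }J_v=[a_v,b_v). \tag{5.7}
$$
The number of $v\in\mathcal V$ with $x_v\le x$ is thus at most
$$
3\nu_x(\mathbb R)\le6nP\min\{1,x^2/\Delta^2\}.
$$
Together with (5.6), this proves (3.2).

*Step 3: discarding nodes.* For (3.3) we may assume $p>768\,nd(F)/M$. Let $\mathcal H=\{I:H(I)>M\Delta(I)\}$. On $\mathcal H$ we have $F(I)-\Delta(I)\ge H(I)/2$, because $M\ge4$. Therefore
$$
d(F)\ge\frac18\int_{\mathcal H}H(I)\,d\mu\ge\frac M8P(\mathcal H).
$$

Let $\tau$ be the counting measure of $\{a_v:v\in\mathcal V\}$, and let $\sigma_s$ be its restriction to the points that come from nodes of level $s$. Put $\epsilon=10^{-4}$. Discard $v\in\mathcal V$ if any of the following holds.

(a) $x_v>80/p$.

(b) $F_0(J_v)>8/p$.

(c) $n\int_{\mathcal H}\{1_{J_v}(L)+1_{J_v}(R)\}\,dP>1/6$.

(d) $v$ has level $s\le80/p$, and $\sigma_s(J)<\epsilon ps\,\tau(J)$ for some interval $J\ni a_v$.

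Each rule removes at most $p/8$ nodes. For (a) this follows from (5.6), and for (b) from disjointness. Rule (c) removes at most $12nP(\mathcal H)\le96\,nd(F)/M<p/8$ nodes. By (5.1), rule (d) removes at most
$$
\sum_{s\le80/p}2\epsilon p^2s\le550\,\epsilon p<p/8
$$
nodes, the sum being over levels. So at least $p/2$ nodes are retained.

*Step 4: a test set for $\rho_n$.* By Fubini's theorem,
$$
P(L,R\in J_v)=\int_{(a_v,b_v)}\mu\{I:y\in I,\ L,R\in J_v\}\,dF_0(y).
$$
So for every $v\in\mathcal V$ we can choose $y_v\in(a_v,b_v)$ with
$$
P(L,R\in J_v)\le F_0(J_v)\,\mu\{I:y_v\in I,\ L,R\in J_v\}. \tag{5.8}
$$
Let $S=\bigcup_{v\in\mathcal V}\{a_v,y_v,b_v\}$, so that $|S|=3p$. Let $\bar w_v$ be the sum of the two numbers $w_j(S)$ that belong to the consecutive pairs $(a_v,y_v)$ and $(y_v,b_v)$.

Fix a retained node $v$, of level $s$. By (5.7) and rule (c), intervals outside $\mathcal H$ contribute at least $1/6$ to $\nu_{x_v}(J_v)$. We bound this contribution from above in terms of $\bar w_v$.

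First consider intervals with both endpoints in $J_v$. If such an interval contains $y_v$, then it separates $a_v$ and $y_v$, and $N_S(I)=1$. By (5.8) and rule (b), the total contribution of intervals with both endpoints in $J_v$ is at most
$$
2nP(L,R\in J_v)\le16\,n\bar w_v/p. \tag{5.9}
$$

Next let $I\notin\mathcal H$ have exactly one endpoint in $J_v$. Then $I$ separates $a_v$ and $b_v$, so it separates one of the two consecutive pairs. Let $\mathcal W$ be the set of $z\in\mathcal V$ for which $[a_z,b_z]$ meets $I$. Then $v\in\mathcal W$ and $N_S(I)\le3|\mathcal W|$.

The points $a_z$, $z\in\mathcal W$, are consecutive atoms of $\tau$. Take $J$ to be their convex hull. Since rules (a) and (d) did not remove $v$, the number $m_s$ of members of $\mathcal W$ of level $s$ satisfies
$$
m_s\ge\epsilon ps\,|\mathcal W|\ge\epsilon ps\,N_S(I)/3 .
$$
These $m_s$ nodes are disjoint intervals that meet $I$, so all but at most two of them lie inside $I$. Each has $H$-mass exceeding $s$. Hence $H(I)\ge(m_s-2)s$, and so $\max\{s,H(I)\}\ge m_ss/3$. Using $I\notin\mathcal H$ and $x_v^2<2s^2$, we obtain
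$$
\max\{x_v,\Delta(I)\}\ge\frac{\max\{s,H(I)\}}M\ge\frac{\epsilon p\,x_v^2\,N_S(I)}{18M}.
$$
It follows that
$$
\Delta(I)\min\Big\{1,\frac{x_v^2}{\Delta(I)^2}\Big\}\le\frac{x_v^2}{\max\{x_v,\Delta(I)\}}\le\frac{18M}{\epsilon p\,N_S(I)} .
$$
Integrating with respect to $n\mu$ shows that these intervals contribute at most $18Mn\bar w_v/(\epsilon p)$. With (5.9),
$$
\frac16\le\Big(16+\frac{18M}\epsilon\Big)\frac{n\bar w_v}p .
$$

So each retained node supplies its own index $j$ with $w_j(S)/|S|\ge c/(Mn)$, where we may take $c\le1$. By (2.1), $\rho_n\ge cp/(2Mn)$. Since $|\mathcal T|\le2p$, this proves (3.3). ∎

**Proof of Theorem 3.1.** For the lower bound, fix $S=\{y_1<\dots<y_m\}$ and let $F_*$ be uniform on $S$. Either the odd or the even indices carry at least half of the sum in (2.1). For those indices take $B_j=[y_j,y_{j+1}]$ and $g_j=1_{\{y_j\}}-1_{\{y_{j+1}\}}$. Then $e_j=w_j(S)/m$. Apply Lemma 3.1 and take the supremum over $S$.

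For the upper bound, fix $F_0$ and take $M=3072/\kappa$ in (3.3). If $nd(F)\le r$, then by (2.2),
$$
|\mathcal T(F)|+1\le\kappa r/2+Cn\rho_n .
$$
So there is a universal $C_1$ such that Lemma 3.2 applies for all $r\ge C_1n\rho_n$. Since $h^2\le d$, the choice $r=C_1n\rho_n+t/\kappa$ gives the tail bound. Integrating it and using (2.2) gives the risk bound. ∎

**Proof of Theorem 3.2.** Let $0<x\le1$. By (3.2), Lemma 3.2 applies whenever
$$
\kappa r\ge21/x+12nP\min\{1,x^2/\Delta^2\}.
$$
Integrate the resulting tail bound and use $1/x\ge1$. The consequence stated after the theorem follows on taking $x=(nP\Delta^{-2})^{-1/3}$ when $P\Delta^{-2}$ is finite. ∎

**Proof of Lemma 4.1.** Denote the supremum in the statement by $\gamma$. Fix $S$ with $|S|=m$. If $m\le\lambda$, the sum in (2.1) is at most $\lambda/n$, so assume $m>\lambda$.

By (5.1), at most $2\lambda$ points of $S$ lie in an interval $J$ with $N_S(J)<\lambda G(J)$. The consecutive pairs that involve these points contribute at most $4\lambda/n$.

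An interval that separates any other consecutive pair has $N_S(I)\ge\max\{1,\lambda G(I)\}$. Every interval separates at most two consecutive pairs. The remaining contribution is therefore at most
$$
\frac2m\,\mu\{N_S(I)\ge1,\ \lambda G(I)\le1\}+\frac2m\int_{\lambda G(I)>1}\frac{d\mu(I)}{\lambda G(I)} .
$$
The first term is at most $(2/m)\sum_{y\in S}\Pr\{\lambda G(I_y)\le1\}\le2\gamma$. By Fubini's theorem, the second equals
$$
\frac{2\lambda}m\int E\big[(\lambda G(I_y))^{-2};\ \lambda G(I_y)>1\big]\,dG(y)\le2\gamma .\qquad∎
$$

**Proof of Corollary 4.1.** Let $\phi(x)$ be $x^\alpha$, $x^2\log(e/x)$ or $x^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Write $\varepsilon_n=\varepsilon_n(\alpha)$. Then $n\varepsilon_n>1$ and $\phi(1/(n\varepsilon_n))\asymp\varepsilon_n$, with constants depending on $\alpha$.

(i) Let $G$ be the equal mixture of the uniform distribution on $[0,1]$ and the point masses at $-1$ and $2$. Then $G(I_y)\ge D_y/3$, where $D_y=\min\{1,|I_y|\}$. For $0<x\le1$,
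$$
E\min\{1,x^2/D_y^2\}=x^2+2x^2\int_x^1z^{-3}\Pr(D_y\le z)\,dz\le C'\phi(x).
$$
Apply Lemma 4.1 with $\lambda=1/x=n\varepsilon_n$, and then Theorem 3.1.

(ii) Let $F_*$ be uniform on $[0,1]$, and put $p=\lceil n\varepsilon_n\rceil\ge2$. Divide the left half of $[s_0,t_0]$ into $p$ intervals $B_j$ of length $b=(t_0-s_0)/(2p)$. Let $g_j$ be $1$ on the left half of $B_j$, $-1$ on its right half, and $0$ elsewhere.

If $s$ lies in the middle half of $B_j$ and $b\le t-s\le pb$, then $\big|\int_{(s,t]}g_j\,dF_*\big|\ge b/4$. Hence
$$
p\,e_j\ge\frac{c_2\,pb^3}{32}\int_b^{pb}z^{\alpha-3}\,dz\ge c'\phi(1/p).
$$
Lemma 3.1 now gives a lower bound of order $\min\{p/n,\phi(1/p)\}\asymp\varepsilon_n$. ∎
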